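# On what label noise costs the minority when models are overparameterized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flipping a training label also changes whether the example agrees with its spurious attribute, and so moves it to the other group. We study the consequences in the Gaussian mixture model of Behnia, Wang and Thrampoulidis. With noise rate $\xi$ and imbalance ratio $\tau$, we show that the worst-group error exponent of the best-tuned VS-loss is divided by exactly $\kappa=1+\tau\xi(1-\xi)/(1-2\xi)^2$. In particular, the benign overfitting guarantee stated for this loss fails when groups are computed from the noisy labels. Whether other methods can avoid this cost depends on the spurious feature. If it is of moderate strength, all true labels can be reconstructed in polynomial time without reading any label. If it is very strong, noise creates a statistical–computational gap: exhaustive search keeps the noiseless exponent in a regime where, under the planted clique conjecture, no efficient learner beats random guessing.

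## I. Introduction

Classifiers that interpolate their training data often fail on small groups whose attributes disagree with their labels [2]. The vector-scaling (VS) loss [3] counters this by demanding a larger margin from such groups. Behnia, Wang and Thrampoulidis [1] proved that it attains vanishing worst-group error in a Gaussian mixture with core and spurious features. Lai and Muthukumar [4] later found the order of the error exponent for clean labels.

Corollary 1 of [1], stated without a separate proof, adds that flipping a fraction $\xi$ of the labels raises the error bound by only $\xi$, whatever the imbalance. This is how label noise behaves in balanced mixtures [5]. Here, however, the group of an example is the product of its attribute and its label. A mislabeled majority example is recorded as a minority example and is given the larger margin. Once the noise rate exceeds the minority fraction, most of the examples that the loss favors are mislabeled. *How much of the minority's information survives this, and can any learner recover the rest?*

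**Contributions.** Let $S$ be the signal-to-noise ratio (SNR) that the $m$ minority examples provide when labels are clean; see (2). We consider spurious features at least as strong as the core features, and prove three things.

1. The best tuning of the VS-loss has effective SNR $S/\kappa$, including the leading constant (Theorem 1).
2. If $\|\mu_s\|\ll\|\mu_c\|^2/\sqrt{\log n}$, where $\mu_s$ and $\mu_c$ are the spurious and core means, a polynomial-time method restores the full SNR $S$ (Theorem 2).
3. If $\|\mu_s\|\gg\|\mu_c\|^2$, learning is possible from $S\approx1$, but efficient learning starts at $S\approx\min\{m,\kappa\}$, up to factors $n^{o(1)}$. We prove the lower bound unconditionally for low-degree polynomials (Theorem 3), and by reduction from planted problems for all polynomial-time learners (Theorem 4).

**Related work.** The analyses of margin-adjusted and interpolating classifiers in [3], [4], [6], [7] concern clean labels. That mislabeled points can flood an inferred minority was observed in [8], [9], and remedies were proposed in [8], [9], [12]. Ref. [10] analyzes noisy attribute annotations with infinitely many samples, and [11] studies label noise for ordinary risk minimization. Cleaning labels before rebalancing is the strategy of [9], and locating minorities with a biased classifier is the idea of [13].

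Computational gaps based on sparse signals are known for invariant learning [14] and for learning with flipped labels [15]. Our means are not sparse, and our gap disappears at $\xi=0$. We use the cumulant method of [16], which is applied to clustering in [17], and the Gaussianization of graphs from [18], [19]. We also use the Wishart approximation of [20], which was used for reductions in [21].

## II. Setup and background

### A. A Gaussian mixture model with flipped labels

The label $y$ is uniform on $\{\pm1\}$. The group $b\in\{\pm1\}$ is independent of $y$, with $\mathbb P(b=-1)=\pi$. The attribute is $a=yb$, and
$$x\mid(y,a)\sim\mathcal N(y\mu_c+a\mu_s,\,I_d),\qquad \langle\mu_c,\mu_s\rangle=0 .$$
Write $R_c=\|\mu_c\|^2$, $R_s=\|\mu_s\|^2$ and $R_+=R_c+R_s$.

The recorded label $\tilde y$ equals $-y$ with probability $\xi$, independently of everything else. The learner sees $n$ independent triples $(x_i,a_i,\tilde y_i)$. It may know $R_c,R_s,\pi,\xi$, but it does not know the directions or supports of the means. The *recorded groups* are $\tilde b_i=a_i\tilde y_i$, with sizes $\tilde n_\pm$.

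The worst-group error of a classifier $f$ is $\mathcal R_{\rm wst}(f)=\max_b\mathbb P(f(x)\ne y\mid b)$. For a linear classifier $w$,
$$\mathcal R_{\rm wst}(w)=Q(M(w)),\qquad M(w):=\frac{\langle w,\mu_c\rangle-|\langle w,\mu_s\rangle|}{\|w\|},$$
where $Q$ is the Gaussian tail function.

### B. The VS-loss

The VS-loss of example $i$ is $\omega_{\tilde b_i}\log\big(1+e^{\iota_{\tilde b_i}-\Delta_{\tilde b_i}\tilde y_i\langle w,x_i\rangle}\big)$, or its exponential analogue. On separable data, gradient descent converges in direction to the cost-sensitive SVM [1], [3],
$$w_\Delta=\arg\min\|w\|\quad\text{s.t.}\quad \Delta_{\tilde b_i}\tilde y_i\langle w,x_i\rangle\ge1,\quad i\in[n].\tag{1}$$
We identify the trained classifier with $w_\Delta$, which does not depend on $\omega$ or $\iota$. The loss has to use the recorded groups, because a learner who knew $b_i$ would know the clean label $y_i=a_ib_i$.

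## III. Results

### A. Worst-group error of the VS-loss

All parameters may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one, and constants may depend on $\xi_0$ below.

**Assumption 1 (Data model).** The data follow Section II-A, with $0\le\xi\le\xi_0$ for a fixed $\xi_0<1/2$.

**Assumption 2 (Problem regime).** As $n\to\infty$:

- (A) $m:=\pi n\to\infty$ and $\tau:=1/\pi\to\infty$;
- (B) $R_s\ge R_c\ge1$;
- (C) $d/(nR_c)\to\infty$;
- (D) $d/(n^2\log n)\to\infty$.

Condition (B) includes $R_s=R_c$, the difficult case singled out in [1]. Conditions (C) and (D) are asymptotic forms of the overparameterization assumed there, except that we place no upper bound on $R_s$. Define
$$S:=\frac{4mR_c^2}{d},\qquad \kappa:=1+\frac{\xi(1-\xi)}{(1-2\xi)^2}\,\tau .\tag{2}$$

**Theorem 1 (VS-loss).** *Under Assumptions 1 and 2, w.h.p.,*
$$\inf_{\Delta_\pm>0}\mathcal R_{\rm wst}(w_\Delta)=Q\Big((1+o(1))\sqrt{S/\kappa}+o(1)\Big).$$
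*Some tuning with $\Delta_+/\Delta_-=(1+o(1))\,\tilde n_+/\tilde n_-$ attains the right-hand side.*

The infimum is taken after the data are drawn, so it covers tunings that use a clean validation set or the means themselves. At $\xi=0$ the effective SNR is $S$. Noise starts to matter at $\xi\asymp1/\tau$.

**A counterexample to benign overfitting.** Fix any small $\xi>0$, and take
$$m=n^{1/4},\qquad d=n^4,\qquad R_c=R_s=n^{17/8}.$$
The hypotheses of [1, Corollary 1] hold for large $n$, and its bound $\xi+Q(cR_+/\sqrt d)$ tends to $\xi$. But $S/\kappa\asymp n^{-1/4}$, so every tuning has worst-group error at least $1/2-o(1)$. Flipping the test labels too changes an error $\mathcal R$ to $\xi+(1-2\xi)\mathcal R$, which gives the same conclusion. The corollary therefore fails for the loss computed from the recorded data. The noiseless theorems of [1] are not affected.

### B. Proof sketch

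Put $u_i=a_ix_i=\mu_s+b_i\mu_c+q_i$, where the $q_i$ are standard Gaussian, and write $w_\Delta=\sum_i\beta_iu_i$. The average of the $\beta_i$ adds at least as much spurious signal as core signal. Hence only the covariance between $\beta_i$ and $b_i$ can help the worst group.

In high dimension, the optimality conditions of (1) force $\beta_i$ to be nearly a function of $\tilde b_i$. The SNR is therefore multiplied by the squared correlation between $b$ and $\tilde b$, which is asymptotically $1/\kappa$.

### C. Repairing the labels

To do better, a learner must distinguish true from false members of the recorded minority.

**Theorem 2 (Relabeling).** *Let Assumptions 1 and 2 hold, let $S\ge1$, and let $C$ be a large constant. All clean training labels can be recovered w.h.p. in each of these cases:*

- *(a) in polynomial time and without using any $\tilde y_i$, if $R_c^2\ge CR_s\log n$ and $S\tau\ge C\log n$;*
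- *(b) in polynomial time, if $S\ge C\min\{m,\kappa\}\log n$;*
- *(c) by exhaustive search, if $S\ge C\log n$.*

*From the recovered labels one can compute in polynomial time a linear classifier $\hat w$ with $\mathcal R_{\rm wst}(\hat w)=Q\big((1+o(1))\sqrt S\big)$ w.h.p.*

Method (a) fits the mean classifier for the *attribute* and looks at its training margins. The core feature raises these margins on the majority and lowers them on the minority. This reveals $b_i$, and hence $y_i$. In the counterexample above, it reduces the error from $1/2$ to $e^{-(2+o(1))\sqrt n}$.

### D. When the cost cannot be avoided

Method (a) fails when the spurious feature is so strong that the attribute classifier ignores the core feature. We now show that (b) is then essentially the best efficient guarantee.

**Assumption 3 (Hard regime).** $R_s/R_c^2\to\infty$, and $1\le S\le n^{-\epsilon}\min\{m,\kappa\}$ for a fixed $\epsilon>0$.

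**Theorem 3 (Low-degree learners).** *Let Assumptions 1–3 hold. Let $(x_0,y_0)$ be a test example drawn from either group with probability $1/2$. There is a prior on orthogonal means of the given norms under which*
$$\sup_F\frac{\mathbb E[y_0F]}{\sqrt{\mathbb E[F^2]}}\to0 .$$
*The supremum is over polynomials in $x_0,\dots,x_n$ of degree at most $n^{\epsilon/13}$, whose coefficients may depend arbitrarily on the training attributes and recorded labels.*

For general learners we use two standard problems. In both, $v\in\{0,1\}^N$ has i.i.d. Bernoulli$(\rho)$ entries and must be recovered w.h.p.

- In *planted clique*, $\mathrm{PC}(N,\rho)$, one sees $G(N,1/2)$ with a clique added on the support of $v$. This is conjectured to be hard when $\rho\le N^{-1/2-\Omega(1)}$.
- In *planted submatrix*, $\mathrm{PS}(N,\rho,\lambda_0)$, one sees $Y_{ij}=\lambda_0v_iv_j+\mathcal N(0,1)$ for $i<j$, with independent noise. This is conjectured to be hard when $\lambda_0\max\{1,\rho\sqrt N\}\le N^{-\Omega(1)}$ [16], [22].

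The planted sets below have polynomial size. Running times count real arithmetic and Gaussian sampling at unit cost, and include evaluating the classifier.

**Theorem 4 (Polynomial-time learners).** *Let Assumptions 1–3 hold, with $d/n^3\to\infty$ and $d\le n^{O(1)}$. Fix $\eta>0$. Suppose a polynomial-time learner, linear or not, has $\mathbb E\,\mathcal R_{\rm wst}\le1/2-\eta$ for all orthogonal means of the given norms. Then $\mathrm{PS}(N,\rho,\lambda_0)$ is solvable in polynomial time for parameters with*
$$N=m\kappa\,n^{o(1)},\qquad \rho=n^{o(1)}/\kappa,\qquad \lambda_0\max\{1,\rho\sqrt N\}\le N^{-\epsilon/3}.$$
*If also $m\le n^{-\epsilon}\kappa$, then $\rho\le N^{-1/2-\epsilon/3}$ and $\mathrm{PC}(N,\rho)$ is solvable in polynomial time.*

For example, take $m=n^{0.49}$, $S=n^{0.48}$ and $d=R_s=n^4$. With clean labels, a polynomial-time method has error $e^{-(1/2+o(1))n^{0.48}}$. Now flip 1% of the labels. Exhaustive search keeps this error, but an efficient learner with error below $0.49$ would refute the planted clique conjecture.

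The statistical threshold is located by the following observation.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $R_s/R_c^2\to\infty$ and $S\to0$. Even with clean labels, every learner has $\mathbb E\,\mathcal R_{\rm wst}\ge1/2-o(1)$ for some orthogonal means of the given norms.*

The table gives the size of $S$ at which the worst-group error vanishes, up to factors $n^{o(1)}$.

| Learner | $R_c\le R_s\ll R_c^2/\log n$ | $R_s\gg R_c^2$ |
|---|---|---|
| Best-tuned VS-loss | $\kappa$ | $\kappa$ |
| Polynomial time | $1$ suffices | $\min\{m,\kappa\}$ (conditional) |
| Unrestricted | $1$ suffices | $1$ |

In the right column, when $m\ge\kappa$, the threshold of the VS-loss coincides with the computational threshold.

## IV. Further comparisons to related works

**Refs. [1], [4].** For clean labels, [1] proves the bound $Q(cR_+/\sqrt d)$. Ref. [4] sharpens this to $\exp(-\Theta(mR_+^2/d))$ under the additional assumption $R_c\gtrsim n\log n$. Both require $R_s\le R_c$ and $d\gtrsim nR_+$. Theorem 1 finds the constant in the exponent, optimizes over all tunings, allows arbitrarily strong spurious features, and includes label noise. Those works are non-asymptotic and cover $R_s<R_c$, whereas ours does neither.

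**Ref. [14].** That work obtains hardness for a multi-environment problem from an assumed hard sparse recovery task. Our lower bounds hold in the standard isotropic two-group mixture with the attribute annotated, a problem that is easy with clean labels. They also match an algorithm up to factors $n^{o(1)}$.

## V. Conclusion

Label noise and imbalance act on the VS-loss through the product $\xi\tau$. The resulting loss of SNR can be undone efficiently when $\|\mu_s\|$ is well below $\|\mu_c\|^2$, and becomes a computational barrier when it is well above. We have not settled the window $R_c^2/\log n\lesssim R_s\lesssim R_c^2$ or the logarithmic factors in the thresholds.

## Appendix: Proofs

Let $v_i=\mathbb 1\{b_i=-1\}$, $k=\sum_iv_i$, $\nu=\mu_c+\mu_s$ and $\lambda=4R_c/\sqrt d$. Then
$$u_i=a_ix_i=\nu-2v_i\mu_c+q_i,\qquad \tilde y_ix_i=\tilde b_iu_i,\qquad \lambda^2m=4S .$$
The $q_i$, the $a_i$ and the pairs $(b_i,\tilde b_i)$ are mutually independent, and the $a_i$ are uniform. We regard $b,\tilde b,v$ as vectors in $\mathbb R^n$ and write $H=I-\mathbf 1\mathbf 1^\top/n$. Note that $\kappa=O(\tau)$, so $m\kappa=O(n)$.

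### A. Preliminary lemmas

**Lemma 1 (True and recorded groups).** *W.h.p., $k=(1+o(1))m$, $\tilde n_\pm\to\infty$, $\|Hb\|_1\le4k$, and*
$$\Gamma:=\frac{\langle Hb,\tilde b\rangle}{\|H\tilde b\|}=(2+o(1))\sqrt{m/\kappa}.$$
*In particular, $k/\sqrt n=O(\Gamma)$ and $R_c\Gamma/\sqrt d=(1+o(1))\sqrt{S/\kappa}$.*

*Proof.* The counts $k$ and $\tilde n_\pm$ are binomial with diverging means, so each is $1+o(1)$ times its mean. Direct computation gives $\|Hb\|_1=4k(1-k/n)$, and
$$\|H\tilde b\|^2=\frac{4\tilde n_+\tilde n_-}{n}=(1+o(1))\,n\operatorname{Var}(\tilde b_1)=(4+o(1))(1-2\xi)^2m\kappa .$$
Finally, $\langle Hb,\tilde b\rangle$ equals $2k(n-k)/n$ times the difference between the averages of $\tilde b$ over the two true groups. That difference is $2(1-2\xi)+o(1)$. ∎

Let $g_i=\langle q_i,\mu_s\rangle/\sqrt{R_s}$ and $g_i'=\langle q_i,\mu_c\rangle/\sqrt{R_c}$. Write $d(I+E)$ for the Gram matrix of the projections of the $u_i$ onto $\mu_s^\perp$.

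**Lemma 2 (Good event).** *There is a sequence $r\to0$ such that, w.h.p., $\max_{i,j}|E_{ij}|\le r/n$, $\|g\|,\|g'\|\le2\sqrt n$, $\|g\|_\infty\le2\sqrt{\log n}$, and the average of $g$ over each recorded group is $o(1)$.*

*Proof.* With $q_i^\perp$ the projection of $q_i$ onto $\mu_s^\perp$,
$$dE_{ij}=b_ib_jR_c+\sqrt{R_c}\,(b_ig_j'+b_jg_i')+\langle q_i^\perp,q_j^\perp\rangle-d\,\mathbb 1\{i=j\}.$$
Gaussian and Bernstein tail bounds make this $O(R_c+\sqrt{d\log n})$ for all $i,j$. By (C) and (D), that is $o(d/n)$. The other claims are standard Gaussian bounds. ∎

Consequently, $E$ has operator norm at most $r$ on both $\ell_1$ and $\ell_2$.

**Lemma 3 (Bilinear forms).** *Write the Gram matrix of the vectors $u_i-\nu$ as $dI+\sqrt d\,(\lambda vv^\top+Z)$. Conditionally on $(b,\tilde b)$, for fixed $f,h\in\mathbb R^n$ and $1\le t\le d$,*
$$\mathbb P\big(|f^\top Zh|>C_1\|f\|\|h\|\sqrt t\,\big)\le C_1e^{-t},$$
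*where $C_1$ is an absolute constant.*

*Proof.* By scaling and polarization, it suffices to take $f=h$ of unit norm. Then $G=\sum_if_iq_i$ is standard Gaussian, and
$$\sqrt d\,f^\top Zf=(\|G\|^2-d)-4\langle f,v\rangle\langle\mu_c,G\rangle .$$
Bernstein's inequality handles the first term. The second is Gaussian with variance at most $16nR_c\le d$. ∎

### B. Key lemmas

Work on the events of Lemmas 1 and 2. For $w=\sum_i\beta_iu_i$, put $t=\langle w,\mu_s\rangle/\sqrt{R_s}$. Then
$$t=\sqrt{R_s}\,\langle\mathbf 1,\beta\rangle+\langle g,\beta\rangle,\qquad \|w\|^2=t^2+d\,\beta^\top(I+E)\beta,\tag{3}$$
$$\langle w,u_i\rangle=t(\sqrt{R_s}+g_i)+d\beta_i+d(E\beta)_i .\tag{4}$$

**Lemma 4 (Margin and covariance).** *Uniformly in $\beta\neq0$, $M(w)\le R_c\langle Hb,\beta\rangle/\|w\|+o(1)$. If $t=0$, equality holds up to $o(1)$.*

*Proof.* With $\bar b\in[-1,1]$ the average of $b$,
$$\langle w,\mu_c\rangle=R_c\langle Hb,\beta\rangle+R_c\bar b\,\langle\mathbf 1,\beta\rangle+\sqrt{R_c}\,\langle g',\beta\rangle .$$
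By (3) and $R_c\le R_s$, we have $R_c|\langle\mathbf 1,\beta\rangle|\le\sqrt{R_s}\,|t|+2\sqrt{nR_c}\,\|\beta\|$. Hence
$$\big|\langle w,\mu_c\rangle-R_c\langle Hb,\beta\rangle\big|\le|\langle w,\mu_s\rangle|+4\sqrt{nR_c}\,\|\beta\| .$$
The last term is $o(\|w\|)$ by (3) and (C). ∎

**Lemma 5 (Dual coefficients).** *Write $w_\Delta/\|w_\Delta\|=\sum_i\beta_iu_i$. There is a vector $\beta^0$, constant on each recorded group, such that $\|\beta-\beta^0\|_\infty=o(1/\sqrt{nd})$ uniformly in $\Delta$.*

*Proof.* The $u_i$ are linearly independent, so (1) is feasible. By (3), $|t|\le1$ and $\|\beta\|\le(1+o(1))/\sqrt d$. Put $\gamma_\pm=1/(\Delta_\pm\|w_\Delta\|)$ and $\zeta_i=tg_i+d(E\beta)_i$.

The KKT conditions say that $\tilde b_i\beta_i\ge0$, and that constraint $i$ is tight whenever $\beta_i\ne0$. Together with feasibility and (4), this gives
$$d\,\tilde b_i\beta_i=\big(\gamma_{\tilde b_i}-\tilde b_it\sqrt{R_s}-\tilde b_i\zeta_i\big)_+ .$$
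Define $\beta^0$ by the same formula without $\zeta_i$. The positive part is 1-Lipschitz, so
$$d\,|\beta_i-\beta_i^0|\le|\zeta_i|\le2\sqrt{\log n}+dr\|\beta\|/\sqrt n=o(\sqrt{d/n}).\qquad∎$$

### C. Proof of Theorem 1

**No tuning does better.** In Lemma 5, $H\beta^0$ is a multiple of $H\tilde b$, and $\|\beta^0\|\le(1+o(1))/\sqrt d$. By Lemma 1,
$$\langle Hb,\beta\rangle\le\Gamma\|\beta^0\|+4k\|\beta-\beta^0\|_\infty\le(1+o(1))\,\Gamma/\sqrt d .$$
Lemma 4 now gives $M(w_\Delta)\le(1+o(1))\sqrt{S/\kappa}+o(1)$, uniformly in $\Delta$.

**Some tuning attains the bound.** For $s\in[1/4,3/4]$, define
$$\psi_i=\begin{cases}s/\tilde n_+,&\tilde b_i=+1,\\-(1-s)/\tilde n_-,&\tilde b_i=-1,\end{cases}\qquad \beta=(I+E)^{-1}\psi,\qquad w=\sum_i\beta_iu_i .$$
Since $\|\psi\|_1=1$, we have $\|\beta\|_1\le2$ and $\|\beta-\psi\|_\infty=\|E\beta\|_\infty\le2r/n$. Since $|\psi_i|\ge1/(4n)$, it follows that $\tilde b_i\beta_i>0$ for all $i$.

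By (3) and Lemma 2, $t=\sqrt{R_s}\,(2s-1+o(1))$ uniformly in $s$. By continuity, $t=0$ at some $s=1/2+o(1)$. Fix this $s$. Then (4) gives $\langle w,u_i\rangle=d\psi_i$, so $w$ satisfies the KKT conditions of (1) with
$$\Delta_+=\frac{\tilde n_+}{ds},\qquad\Delta_-=\frac{\tilde n_-}{d(1-s)} .$$

Since $\|\psi\|\ge1/\sqrt n$, we have $\|w\|=(1+o(1))\sqrt d\,\|\psi\|$ and
$$\|H\psi\|^2=\|\psi\|^2-(2s-1)^2/n=(1+o(1))\|\psi\|^2 .$$
The vector $H\psi$ is a positive multiple of $H\tilde b$. Therefore
$$\langle Hb,\beta\rangle=\Gamma\|H\psi\|+O(kr/n)=(1+o(1))\,\Gamma\|\psi\| .$$
The equality case of Lemma 4 completes the proof. ∎

### D. Proof of Theorem 2

It suffices to recover $v$. Suppose we have scores that take one value on each true group, up to errors smaller than a quarter of the difference between the two values. Sort the scores and cut at the widest gap. The smaller part is then exactly the minority.

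Let $U$ have rows $u_i$, let $\bar u$ be their mean, and put $\tilde v=Hv=-Hb/2$. Centering removes $\nu$, so the observable matrix
$$K:=H(UU^\top-dI)H/\sqrt d$$
equals $\lambda\tilde v\tilde v^\top+HZH$. The score errors below hold w.h.p. for all $i$, by Gaussian tails and Lemma 3 with $t=3\log n$.

**Case (a).** Since $\langle\mu_c,\nu\rangle=R_c$, up to a term that does not depend on $i$,
$$\langle u_i,\bar u\rangle=-2R_c(1-2k/n)\,v_i+\langle q_i,\nu\rangle+\sqrt d\,(Z\mathbf 1)_i/n .$$
The last two terms are $O\big(\sqrt{(R_s+d/n)\log n}\big)$. Because $R_c^2n/d=S\tau/4$, the hypotheses give the required separation.

**Case (b).** If $S\ge C\kappa\log n$, use the scores
$$\frac{(K\tilde b)_i}{\|H\tilde b\|}=-\frac{\lambda\Gamma}{2}\,\tilde v_i+O(\sqrt{\log n}).$$
The two values differ by $\lambda\Gamma/2=(2+o(1))\sqrt{S/\kappa}$.

If $S\ge Cm\log n$, use the scores $\max_{j\ne i}K_{ij}$. Up to $O(\sqrt{\log n})$, they equal $\lambda(1-k/n)^2$ on the minority and $\lambda(k/n)^2$ on the majority. These values differ by $(2+o(1))\sqrt{S/m}$.

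**Case (c).** Minimize $\|K-\lambda(Hf)(Hf)^\top\|_F$ over $f\in\{0,1\}^n$ with at most $2m$ ones. The vector $v$ is feasible w.h.p. Let a feasible $f$ differ from $v$ in $j\ge1$ places, and put $h_\pm=H(f\pm v)$. Then
$$A:=(Hf)(Hf)^\top-\tilde v\tilde v^\top=\tfrac12(h_+h_-^\top+h_-h_+^\top),\qquad \|A\|_F^2\ge\tfrac12\|h_+\|^2\|h_-\|^2 .$$
If $f$ does at least as well as $v$, then $\lambda\|A\|_F^2\le2h_+^\top Zh_-$.

Apply Lemma 3 with $t=2j\log n\le d$, and take a union bound over $j$ and the at most $n^j$ candidates. W.h.p., every such $f$ must satisfy
$$\lambda\|h_+\|\|h_-\|\le4C_1\sqrt{2j\log n}.$$
The vectors $f\pm v$ have at most $4m\le n/2$ nonzero entries, so centering at most halves their squared norms. Thus $\|h_-\|^2\ge j/2$ and $\|h_+\|^2\ge m/4$. This forces $4S=\lambda^2m\le256C_1^2\log n$, which is false for large $C$.

**The classifier.** We may analyze it with the true groups, since these equal the recovered groups w.h.p. Let $\bar u_-$ be the mean of $u_i$ over the minority, and let $\bar u_1,\bar u_2$ be the means over two halves of the majority. Set
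$$w_0=\bar u_1-\bar u_-,\qquad c=\frac{\langle w_0,\bar u_2\rangle-2R_c}{R_+},\qquad \hat w=w_0-c\,\bar u_2 .$$

Given the groups, $w_0\sim\mathcal N(2\mu_c,\sigma^2I)$ with $\sigma^2=(1+o(1))/m$. The vector $e=\bar u_2-\nu$ is an independent centered Gaussian with covariance $O(1/n)I$. The following estimates hold in probability.

By (C), $\|w_0\|=(1+o(1))\sigma\sqrt d$, and $S\ge1$ gives $\sigma\sqrt d=O(R_c)$. Also,
$$\langle w_0,\nu\rangle=2R_c+O(\sigma\sqrt{R_+}),\qquad\langle w_0,e\rangle=O(\sigma\sqrt{d/n})=o(R_c).$$
Hence $c=O\big(\sigma\sqrt{R_++d/n}\,/R_+\big)=o(1)$, and $\|c\bar u_2\|=O\big(\sigma+\sigma d/(nR_+)\big)=o(\sigma\sqrt d)$. Moreover,
$$\langle\hat w,\nu\rangle=2R_c-\langle w_0,e\rangle-c\langle e,\nu\rangle=(2+o(1))R_c,$$
$$\langle\hat w,\mu_c\rangle=\langle w_0,\mu_c\rangle-c\big(R_c+\langle e,\mu_c\rangle\big)=(2+o(1))R_c .$$
Subtracting gives $\langle\hat w,\mu_s\rangle=o(R_c)$. Therefore $M(\hat w)=(1+o(1))\sqrt S$. ∎

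### E. Proofs of Theorem 3 and Proposition 1

All the lower bounds use one family of means. Let $D=d-1$. For $\phi\in\mathbb R^D$ with $\|\phi\|^2=4R_cR_s/R_+$, set
$$\nu=(\sqrt{R_+},\,0),\qquad\mu_c=(R_c/\sqrt{R_+},\,-\phi/2),\qquad\mu_s=\nu-\mu_c .$$
These means are orthogonal and have the required norms. With $\delta:=2R_c/\sqrt{R_+}\to0$,
$$u_i=\big(\sqrt{R_+}-\delta v_i,\ v_i\phi\big)+q_i .\tag{5}$$
Index $0$ denotes the test example. In this subsection the entries of $\phi$ are independent and uniform on $\{\pm\sigma\}$, where now $\sigma^2=\|\phi\|^2/D$. Thus $\sigma^4\le2\lambda^2/D$.

**Proof of Theorem 3.** Condition on $a_0,\dots,a_n$, on $\tilde b_1,\dots,\tilde b_n$, and on the first coordinates of $u_0,\dots,u_n$. The $v_i$ are then independent Bernoulli$(\rho_i)$ variables, independent of $\phi$. The posterior probabilities $\rho_1,\dots,\rho_n$ are i.i.d.

Let $p_0,p_1$ be the densities of $(\tilde b_i,u_{i1})$ given $v_i=0,1$. Assumption 3 gives $\kappa\to\infty$, so $\kappa\asymp\xi\tau$, and
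$$\mathbb E\rho_1^2\le\frac{\pi^2}{1-\pi}\int\frac{p_1^2}{p_0}\le\frac{\pi^2e^{\delta^2}}{(1-\pi)\,\xi}=O(\pi/\kappa).$$
Put $L=\max\{1,n\mathbb E\rho_1^2\}\le D$. Then $\lambda^2L=O(S/\min\{m,\kappa\})=O(n^{-\epsilon})$.

The remaining data are the matrix $X=v\phi^\top$, with rows $0,\dots,n$, plus standard Gaussian noise. Estimating $y_0$ is equivalent to estimating $b_0=a_0y_0$, which is a function of $X$. We use [16, Theorem 2.2 and Section 2.5]: in such an additive Gaussian model, every polynomial $F$ of degree at most $J$ satisfies
$$\mathbb E[b_0F]^2\le\mathbb E[F^2]\sum_{|\alpha|\le J}c_\alpha^2/\alpha!,$$
where $c_\alpha$ is the joint cumulant of $b_0$ and $\alpha_{ij}$ copies of each $X_{ij}$. We apply this conditionally. By Cauchy–Schwarz, it suffices to prove $\sum_{|\alpha|\le J}\mathbb E c_\alpha^2\to0$.

The term $c_0$ is the conditional mean of $b_0$, so
$$\mathbb Ec_0^2\le\mathbb E|c_0|=\mathrm{TV}\big(\mathcal N(0,1),\mathcal N(\delta,1)\big)\le\delta .$$

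View $\alpha\ne0$ as a bipartite multigraph on rows and columns. By independence, $c_\alpha=0$ unless this graph is connected and contains row $0$. By the symmetry $\phi_j\mapsto-\phi_j$, it also vanishes unless every column has even degree. A contributing graph therefore has $2\ell$ edges, $q\le\ell$ columns, and $p\le2\ell-q$ rows other than row $0$.

In the moment–cumulant formula, each of these $p$ rows appears in at least one block of every partition. The absolute values of the coefficients sum to at most $(2\ell+1)^{2\ell+1}$. Hence
$$|c_\alpha|\le(2\ell+1)^{2\ell+1}\sigma^{2\ell}\prod_{\text{rows }i\ne0\text{ of }\alpha}\rho_i .$$
For given $(\ell,p,q)$ there are at most $n^pD^q(2\ell)^{4\ell}$ graphs, and for given $\ell$ there are at most $(2\ell)^2$ pairs $(p,q)$. Furthermore,
$$(n\mathbb E\rho_1^2)^pD^q\sigma^{4\ell}\le L^{2\ell-q}D^{q-\ell}(2\lambda^2)^\ell\le(2\lambda^2L)^\ell .$$
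For $J\le n^{\epsilon/13}$ we conclude that
$$\sum_{|\alpha|\le J}\mathbb Ec_\alpha^2\le\delta+\sum_{\ell\ge1}\big(2(J+1)^{12}\lambda^2L\big)^\ell\to0.\qquad∎$$

**Proof of Proposition 1.** Reveal $a_0$ and the true training groups, and condition on the latter, with $k\le2m$. Consider the chi-squared divergence of the law of all the data given $v_0=1$ from its law given $v_0=0$. By (5),
$$1+\chi^2=e^{\delta^2}\,\mathbb E\,e^{\langle\phi',\phi''\rangle},$$
where $\phi',\phi''$ are independent draws from the posterior given the training set.

The expectation factors over coordinates. Put $\gamma=k\sigma^2=o(1)$ and let $G$ be standard Gaussian. Each factor is
$$\cosh(\sigma^2)+\sinh(\sigma^2)\,\mathbb E\tanh^2(\gamma+\sqrt\gamma\,G)\le\exp(\sigma^4/2+2\gamma\sigma^2).$$
So $\log(1+\chi^2)\le\delta^2+O(S)\to0$. The two laws are thus $o(1)$ apart in total variation, and the two group errors, averaged over the prior, sum to at least $1-o(1)$. ∎

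### F. Proof of Theorem 4

Use (5), now with $\phi$ uniform on its sphere. Set
$$\lambda_0=\frac{\|\phi\|^2}{\sqrt{d-2}},\quad\rho=\frac{e^{\sqrt{\log n}}}{\kappa},\quad B=\Big\lceil\frac{2m}{\rho}\Big\rceil,\quad T=\lceil\log^2n\rceil,\quad N=TB+1 .$$
Assumption 3 gives $m,\kappa\ge n^\epsilon$, so $\rho\to0$ and $n^\epsilon\le N\le n^{1+o(1)}$. Also, $\lambda_0^2=(4+o(1))S/m$ and $\rho^2N=n^{o(1)}m/\kappa$. This gives the parameter bounds in the theorem.

**Step 1: the Gram matrix is a planted submatrix.** Let $U'$ contain the last $D$ coordinates of $u_0,\dots,u_n$. Rotating $\phi$ to a coordinate axis shows that, given $v$,
$$U'U'^\top\overset{d}{=}(\|\phi\|v+h)(\|\phi\|v+h)^\top+V .$$
Here $h$ is standard Gaussian, and $V$ is an independent Wishart matrix with $d-2$ degrees of freedom.

Let $W$ be symmetric with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. Since $d/n^3\to\infty$, [20, Theorem 4] states that $V$ and $(d-2)I+\sqrt{d-2}\,W$ are $o(1)$ apart in total variation.

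Shifting $W$ by a fixed symmetric matrix $A$ changes its law by at most $\|A\|_F$. For $A=\big(\|\phi\|(vh^\top+hv^\top)+hh^\top\big)/\sqrt{d-2}$,
$$\mathbb E\|A\|_F=O\big(\sqrt{R_cmn/d}+n/\sqrt d\big)=o(1),$$
because $R_cm=\tfrac12\sqrt{Smd}=O(\sqrt{nd})$. Thus, for either value of $v_0$ and jointly with $v$, we may replace $U'U'^\top$ by
$$(d-2)I+\sqrt{d-2}\;Y',\qquad Y'=\lambda_0vv^\top+W,\tag{6}$$
at a cost of $o(1)$ in total variation.

Given $v$, the matrix $U'$ is invariant under right rotations, and is independent of the recorded groups and first coordinates. It can therefore be generated by multiplying the Cholesky factor of its Gram matrix by a uniformly random matrix with orthonormal rows. So it suffices to simulate $Y'$, the recorded groups and the first coordinates.

**Step 2: simulating them.** For $i\in[n]$, let $z_i=(\tilde b_i,u_{i1},Y'_{ii})$ and $\rho_i=\mathbb P(v_i=1\mid z_i)$. Both the law of $z_i$ and the function $\rho_i$ are explicit. The likelihood ratio of $\tilde b_i$ is at most $1/\xi$, and the other two components are Gaussian shifts. Hence, w.h.p., for all $i$,
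$$\rho_i\le\frac{\pi}{(1-\pi)\xi}\exp\Big(O\big((\delta+\lambda_0)\sqrt{\log n}\big)\Big)\le\rho .$$

Take an instance $Y$ of $\mathrm{PS}(N,\rho,\lambda_0)$, a target index, and a block of $B$ other indices. Proceed as follows.

1. Draw $z_1,\dots,z_n$ independently from their marginal law, and mark $i$ with probability $\min\{1,\rho_i/\rho\}$.
2. Assign the target to index $0$, and distinct indices of the block to the marked $i$.
3. Copy into $Y'$ the entries of $Y$ between assigned indices. Fill the other off-diagonal entries symmetrically with fresh standard Gaussians.
4. Draw $u_{01}$ and $Y'_{00}$ as if $v_0=0$.

The number of marks is binomial with mean at most $m/\rho$, so the block suffices w.h.p. Let $v_i$ be the membership bit of the index assigned to $i$, and $0$ if $i$ is unmarked. Apart from the two exceptional events just bounded, $v_1,\dots,v_n$ are independent Bernoulli$(\rho_i)$ given the $z_i$. This is the correct conditional law. Given these variables, the off-diagonal entries of $Y'$ also have the correct law. Item 4 costs $O(\delta+\lambda_0)=o(1)$ in total variation.

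Now generate the $u_i$ through (6), draw uniform signs $a_0,\dots,a_n$, and put $x_i=a_iu_i$ and, for $i\ge1$, $\tilde y_i=a_i\tilde b_i$. Given the target's bit $v_0$, the result is within $o(1)$ in total variation of a true training set and a test point from group $1-2v_0$, under our prior on the means.

**Step 3: voting.** Run the learner, and vote "planted" if its prediction at $x_0$ differs from $a_0$. Vote arbitrarily if the block ran out or (6) was not positive definite. Since $y_0=a_0(1-2v_0)$, the vote is correct with probability at least $1/2+\eta-o(1)$, for each value of $v_0$.

Split the $N-1$ non-target indices into $T$ blocks, and take one vote from each with fresh randomness. Given $v_0$, the votes are independent, because they use disjoint membership bits and disjoint entries of $Y$. By Hoeffding's inequality, their majority is wrong with probability at most $e^{-T\eta^2/2}=o(1/N)$. Repeating for every target recovers the planted set w.h.p., in time polynomial in $N$.

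**Step 4: planted clique.** We convert a graph to a matrix as in [18], [19]. Let $\varphi$ be the standard Gaussian density, and put $\Lambda(x)=\min\{2,e^{\lambda_0x-\lambda_0^2/2}\}$. By rejection sampling, replace each edge by a draw with density proportional to $\Lambda\varphi$, and each non-edge by a draw with density proportional to $(2-\Lambda)\varphi$.

The truncation acts only where $x>(\log2)/\lambda_0$. So clique pairs become $\mathcal N(\lambda_0,1)$ and all other pairs become $\mathcal N(0,1)$, each up to $e^{-\Omega(1/\lambda_0^2)}$ in total variation. Since $\lambda_0\le N^{-\epsilon/3}$, these errors sum to $o(1)$. This maps $\mathrm{PC}(N,\rho)$ to $\mathrm{PS}(N,\rho,\lambda_0)$ with the same planted set, and Step 3 recovers the clique. ∎
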